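\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MV}{\mathrm{MAUVE}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Mid}{\mathrm{Mid}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf How Many Human References Does MAUVE Need?\\
Minimax Rates for Prompted Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
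Divergence frontiers measure the gap between a language model and human writers. They are usually reported through MAUVE, the frontier integral, or the mid-point summary. We determine how accurately these scores, for the joint law of prompt and continuation, can be recovered from $N$ prompts with $r$ human continuations each. We assume that the model's probabilities are known, that prompts rarely repeat, and that nothing ties the human distributions at different prompts together.

The answer depends on the effective sample size $n\asymp r\min\{r,\log(2Nr)\}$. For every model on a countable output space, each score has minimax error of order $W_Q(n)+N^{-1/2}$, where $W_Q$ is an explicit measure of the model's diversity. Thus unlimited prompts square the value of the references, and do no more. We also determine the difficulty of ranking two models that give each of $k\ge3$ cells probability at least $1/(2k)$. Here the three scores separate. With $\rho=\min\{1,k/n\}$, the minimax regret is of order $N^{-1/2}$ plus $\rho/\log(e/\rho)$ for MAUVE, $\rho^2$ for the frontier integral, and $\exp(-\Theta(\rho^{-1/2}))$ for the mid-point.
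\end{abstract}

\section{Introduction}

A language model is used by giving it a prompt, and a good model should answer each prompt with the range of continuations that people would write. It can fail by producing continuations that people would not write, or by omitting ones that they would. Divergence frontiers \citep{djolonga} record both failures. \citet{mauve23} developed three scalar summaries of the frontier: the area summary MAUVE, the frontier integral, and the mid-point summary.

Their statistical theory concerns a fixed partition of all texts into $k$ cells. Such a partition pools different prompts. If it depends only on the continuation, for example, a model that ignores its prompt can receive a perfect score. A partition that loses little does exist, but it depends on the unknown human distribution. So it remains to be determined how much human data is needed to measure the gap itself. Their experiments use $5000$ prompts with one human continuation each. Can more prompts replace more continuations?

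A second question comes from their practical advice. They recommend using the scores to compare models, having found the absolute values less reliable, and they observe that the three summaries give nearly identical rankings. Is comparison statistically easier than measurement, and are the summaries interchangeable for this purpose?

We answer both questions with matching upper and lower bounds. Throughout, the model's probabilities are known and the human distribution at each prompt is arbitrary. The lower bounds require that prompts rarely repeat (Assumption~\ref{as:fresh}).

\subsection{Contributions}
For $N$ prompts with $r$ human continuations (\emph{references}) each, put
\begin{equation}\label{eq:n}
\ell=\min\{r,\lceil\log(2Nr)\rceil\},\qquad n=r\ell .
\end{equation}

\paragraph{The Minimax Error for Every Model (Section~\ref{sec:est}).}
We show that each summary has minimax error of order
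\[
W_Q(n)+N^{-1/2}.
\]
The quantity $W_Q(n)$ is explicit. Up to a logarithmic factor, it is the expected fraction of distinct outputs among $n$ samples from the model at one prompt. The constants do not depend on the model, the output space, $N$ or $r$. With one reference per prompt, the error is bounded away from zero for every model. Additional prompts multiply the value of the references by $\log(Nr)$ until $n$ reaches $r^2$, and after that they reduce only the term $N^{-1/2}$.

\paragraph{The Minimax Regret of Comparisons (Section~\ref{sec:rank}).}
For models that give each of $k\ge3$ cells probability at least $1/(2k)$, we show that ranking is easier than measurement, by an amount that depends strongly on the summary. Table~\ref{tab} lists the results. As a function of the accuracy, the saving is logarithmic for MAUVE, quadratic for the frontier integral, and exponential for the mid-point.

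\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& MAUVE & Frontier integral & Mid-point\\
\midrule
Estimate a score with error $\varepsilon$ & $k/\varepsilon$ & $k/\varepsilon$ & $k/\varepsilon$\\
Rank two models with regret $\varepsilon$ & $k/(\varepsilon\log(1/\varepsilon))$ & $k/\sqrt\varepsilon$ & $k\log^2(1/\varepsilon)$\\
\bottomrule
\end{tabular}
\caption{Order of the necessary and sufficient effective sample size $n$ in the setting of Section~\ref{sec:rank}, for small $\varepsilon$ and $N\ge C/\varepsilon^2$, under Assumption~\ref{as:fresh}.}
\label{tab}
\end{table}

\paragraph{Techniques.}
The whole frontier is a positive combination of the functions $p/(p+u)$ (Section~\ref{sec:prop}). We give an explicit estimator for these functions, and a pair of priors that separates all of them in the same direction. For unlimited $N$, the priors must have exactly equal moments on a simplex of arbitrary dimension. We achieve this without logarithmic loss. As a by-product we find the order of the best polynomial approximation to the Jensen--Shannon divergence in every dimension (Corollary~\ref{cor:poly}).

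\section{Background and Setup}

\subsection{Prompted Generation}
Prompts are drawn from a distribution $\nu$ on a countable set. Continuations lie in a countable set $\Y$ with $|\Y|\ge2$, whose elements we call cells. They may be strings, or the cells of a fixed quantizer applied to the continuation. At prompt $x$, humans write according to $P_x$ and the model according to $Q_x$. Let $\nu P$ and $\nu Q$ be the resulting joint laws of prompt and continuation.

We observe independent prompts $X_1,\dots,X_N\sim\nu$ and, for each $i$, $r$ independent references from $P_{X_i}$. The family $Q=(Q_x)$ is known and $P=(P_x)$ is unrestricted. Inside an expectation over $X\sim\nu$ we write $p_y=P_X(y)$ and $q_y=Q_X(y)$.

\subsection{Divergence Frontiers and Their Summaries}
Write $\lb=1-\lambda$ and $R_\lambda=\lambda\,\nu P+\lb\,\nu Q$. The divergence frontier is the curve $(\KL(\nu P\|R_\lambda),\KL(\nu Q\|R_\lambda))$, $0<\lambda<1$. Its linearized cost is
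\begin{equation}\label{eq:L}
L(\lambda)=\min_R\big\{\lambda\KL(\nu P\|R)+\lb\,\KL(\nu Q\|R)\big\},
\end{equation}
and the minimum is attained at $R_\lambda$ \citep{djolonga,mauve23}. The function $L$ is concave and lies between $0$ and the binary entropy $h$. It is the $\nu$-average of the linearized costs of the pairs $(P_x,Q_x)$.

The summaries of \citet{mauve23} are $\Mid=L(1/2)$, which is the Jensen--Shannon divergence, $\FI=2\int_0^1L$, and $\MV$. The last is the area under the image of the frontier by $(v_1,v_2)\mapsto(e^{-cv_1},e^{-cv_2})$, completed with the points $(1,0)$ and $(0,1)$. All three lie in $[0,1]$.

We fix the scaling constant $c>0$. Unless stated otherwise, the positive constants $C,c_0,c_1,\dots$ and those in $\lesssim$, $\gtrsim$, $\asymp$ depend at most on $c$. Logarithms are natural, and $\|\cdot\|$ is the supremum norm on $[0,1]$. Only the lower bounds use the following condition.

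\begin{assumption}[Prompts rarely repeat]\label{as:fresh}
We have $\|\nu\|_2:=(\sum_x\nu(x)^2)^{1/2}\le c_0/N$ for a sufficiently small constant $c_0$.
\end{assumption}

\section{Properties of the Frontier Summaries}\label{sec:prop}

Define
\[
\phi_u(p)=\frac{p}{p+u},\qquad \kappa_\lambda(s)=\min\{\lambda,\lb/s\},\qquad \kappa(s)=\frac1{1+s}.
\]
Note that $\kappa(s)=\max_\lambda\kappa_\lambda(s)=2\int_0^1\kappa_\lambda(s)\dd\lambda$. Terms with $q_y=0$ are read as zero.

\begin{property}\label{pr:rep}
We have
\begin{equation}\label{eq:rep}
L(\lambda)=h(\lambda)-\E\sum_y\int_0^\infty\kappa_\lambda(u/q_y)\,\phi_u(p_y)\dd u .
\end{equation}
Moreover, $\sum_yq_y\phi_{sq_y}(p_y)\le\kappa(s)$ at every prompt.
\end{property}
\begin{proof}
Splitting at $u=\lb q/\lambda$ shows that the integral equals
\begin{equation}\label{eq:cell}
\lambda p\log\Big(1+\frac{\lb q}{\lambda p}\Big)+\lb q\log\Big(1+\frac{\lambda p}{\lb q}\Big)\le p+q .
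\end{equation}
Summing over $y$ gives \eqref{eq:rep}. The second claim is Jensen's inequality for $t\mapsto t/(t+s)$ at $t=p_y/q_y$, with weights $q_y$.
\end{proof}

Next we extend the area summary to any bounded function $G$ on $[0,1]$:
\[
M(G)=c^2\iint_{\mathbb R^2}\mathbf 1\{\lambda v_1+\lb v_2\ge G(\lambda)\text{ for all }\lambda\in[0,1]\}\,e^{-c(v_1+v_2)}\dd v_1\dd v_2 .
\]
It is often convenient to use the variable $t=\lb/\lambda$, and to put
\[
J_G(t)=(1+t)\,G\Big(\frac1{1+t}\Big),\qquad \xi_G(v)=\sup_{t\ge0}\{J_G(t)-tv\}.
\]
By \eqref{eq:L}, $J_L$ is concave and $J_L'(t)=\KL(\nu Q\|R_{1/(1+t)})$ for $t>0$.

\begin{property}\label{pr:area}
We have $\MV=M(L)$, and $M$ is nonincreasing in $G$. Furthermore:
\begin{enumerate}
\item[(a)] $M(G+\lambda b+\lb b')=e^{-c(b+b')}M(G)$ for real $b,b'$. Hence $|\log M(G)-\log M(G')|\le2c\|G-G'\|$.
\item[(b)] If $G(0)=0$, then $M(G)=c\int_0^\infty e^{-cv-c\xi_G(v)}\dd v$.
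\item[(c)] If $0\le G\le h$, $G(1/2)\ge\gamma>0$ and $0\le\delta\le1$, then $M(G)-M(G+\delta\min\{\lambda,\lb\})\gtrsim\delta$, with a constant depending also on $\gamma$.
\end{enumerate}
\end{property}
\begin{proof}
By \eqref{eq:L}, the frontier consists of the points $(v_1,v_2)$ for which the line $\lambda v_1+\lb v_2$ is tangent to $L$ at an interior point. So, up to its boundary, the region defining $M(L)$ is the set of points that dominate a frontier point. The exponential change of variables gives $\MV=M(L)$. Monotonicity is clear. Part (a) follows by translating the region, and (b) by integrating over $v_1$.

For (c), we have $J_G(1)\ge2\gamma$ and $J_G(t)\le\log(1+t)+t\log(1+1/t)$. For $v\in[\gamma/2,\gamma]$, it follows that $\gamma\le\xi_G(v)\le C(\gamma)$, and that the supremum may be restricted to $t\ge t_0$ for some $t_0(\gamma)\in(0,1]$. The perturbation adds $\delta\min\{1,t\}$ to $J_G$, so it raises $\xi_G$ by at least $\delta t_0$ on this interval. Now apply (b).
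\end{proof}

\section{Estimating the Frontier and its Summaries}\label{sec:est}

\subsection{The Estimator}
By \eqref{eq:rep}, it suffices to estimate $\phi_u(p)$ for all $u>0$. Let $r\ge2$, and set $m=\lfloor r/2\rfloor$, $d=\lceil\ell/16\rceil$ and $\Delta=8d/m$. We use the Fej\'er polynomial
\[
K(p)=\prod_{j=1}^{d-1}\Big(1-\frac p{\chi_j}\Big),\qquad \chi_j=\Delta\sin^2\frac{\pi j}{d}.
\]
Then $H_u(p)=\phi_u(p)\,(1-K(p)/K(-u))$ is a polynomial in $p$ of degree less than $d$, with $H_u(0)=0$. Let $\hat H_u(B)$ be its unbiased estimator from $B\sim\mathrm{Bin}(m,p)$, obtained by replacing $p^j$ with $\binom Bj/\binom mj$.

Fix a prompt $X_i$ and a cell $y$. Let $\tau$ be the position at which $y$ first appears among the first $m$ references, with $\tau=\infty$ if it does not appear. Let $B$ count its appearances among the next $m$. Define
\[
g_u^{i,y}=\begin{cases}(1+u)^{-\tau},&\tau\le m,\\ (1+u)^{-m}\hat H_u(B),&\tau=\infty,\end{cases}
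\]
and
\begin{equation}\label{eq:est}
\hat L(\lambda)=h(\lambda)-\frac1N\sum_{i=1}^N\sum_y\int_0^\infty\kappa_\lambda\big(u/Q_{X_i}(y)\big)\,g_u^{i,y}\dd u .
\end{equation}
We estimate the summaries by $\hat L(1/2)$, $2\int_0^1\hat L$ and $\min\{1,M(\hat L)\}$. Unobserved cells contribute zero, so the model is used only to evaluate the probabilities of the references.

\subsection{Estimation Error Bounds}

\begin{definition}
For a distribution $q$ on $\Y$, let
\[
W_q(n)=\sup\Big\{\sum_yq_y\log\Big(1+\frac{w_y}{q_y}\Big)\;:\;0\le w_y\le\frac1n,\ \sum_yw_y\le1\Big\}.
\]
The \emph{unresolved mass} of a model is $W_Q(n)=\E\,W_{Q_X}(n)$.
\end{definition}

To interpret this, let $U=\sum_y\min\{q_y,1/n\}\ge1/n$. Up to constants, $U$ is the expected number of distinct values in $n$ draws from $q$, divided by $n$. Taking $w_y=\min\{q_y,1/n\}$ gives $W_q(n)\ge U\log2$. Jensen's inequality gives $W_q(n)\le\log2$. Applied to the cells with $q_y<1/n$, it also gives $W_q(n)\le U+U\log(1+1/U)$.

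For a summary $S$, let $\Err_S=\inf_{\hat S}\sup_P\E|\hat S-S(\nu P,\nu Q)|$, where $\hat S$ may depend on $Q$ and $\nu$.

\begin{theorem}\label{th:est}
Let $S\in\{\MV,\FI,\Mid\}$. For every model $Q$, all $N,r\ge1$, and every $\nu$ satisfying Assumption~\ref{as:fresh},
\[
\Err_S\asymp W_Q(n)+\frac1{\sqrt N},
\]
with $n$ as in \eqref{eq:n}. For $r\ge2$ and arbitrary $\nu$, the estimator \eqref{eq:est} satisfies $\sup_P\E\|\hat L-L\|\lesssim W_Q(n)+N^{-1/2}$.
\end{theorem}

We make three remarks. First, $W_Q(1)=\log2$ for every model, so one reference per prompt never suffices for uniform consistency. Second, if a constant share of the model's mass lies on outputs of probability below $1/n$, then the error is of constant order. This is the expected situation for long open-ended texts, where coarsening the outputs or restricting $P$ is therefore unavoidable. Third, if there are $k$ cells, each of model probability at least $1/(2k)$, the rate is
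\[
\min\Big\{1,\ \frac k{r^2}+\frac{k}{r\log(2Nr)}\Big\}+\frac1{\sqrt N}.
\]
For Zipf laws $q_y\propto y^{-\alpha}$ on the positive integers, with $\alpha>1$ fixed, $W_q(n)$ has order $n^{-(1-1/\alpha)}$.

\paragraph{Outline of the Proof.}
The relative bias of $g_u$ decays once $p$ or $u$ exceeds $1/n$. Integrating it in \eqref{eq:rep} gives $W_Q(n)$. For the lower bound, we construct two priors for each cell probability. They share $\ell$ moments, yet one has the larger mean of $\phi_u$ for every $u$. Their frontiers are then ordered, which lets us treat the nonlinear area summary. Products of these priors can leave the simplex. We give the priors exponential tails, light enough that the escaping mass can be brought back by polynomial extrapolation without changing any moment of degree at most $r$. Appendices~\ref{app:up} and~\ref{app:low} contain the full proof.

\begin{corollary}\label{cor:poly}
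Let $q$ be a distribution on $k\ge2$ points, and let $r\ge1$. Then
\[
\inf_{\deg F\le r}\ \sup_p\,|\mathrm{JS}(p,q)-F(p)|\asymp W_q(r^2),
\]
where $\mathrm{JS}$ is the Jensen--Shannon divergence, $F$ ranges over polynomials in $k$ variables, and $p$ ranges over the simplex. For uniform $q$, the order is $\min\{1,k/r^2\}$.
\end{corollary}

\section{Comparing Two Models}\label{sec:rank}

Let $\Y=\{1,\dots,k\}$, and let $\mathcal Q_k$ be the class of models with $Q_x(y)\ge1/(2k)$ for all $x,y$. A ranking rule knows $Q,Q'\in\mathcal Q_k$, sees the data, and selects one of them. Its regret is $|S(\nu P,\nu Q)-S(\nu P,\nu Q')|$ if it selects the model with the worse score, and zero otherwise. Define
\[
\Reg_S=\sup_{Q,Q'\in\mathcal Q_k}\ \inf_{\text{rules}}\ \sup_P\ \E[\text{regret}].
\]

\begin{theorem}\label{th:rank}
Let $k\ge3$, $N,r\ge1$ and $\rho=\min\{1,k/n\}$. Under Assumption~\ref{as:fresh},
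\begin{gather*}
\Reg_{\MV}\asymp\frac{\rho}{\log(e/\rho)}+\frac1{\sqrt N},\qquad\qquad
\Reg_{\FI}\asymp\rho^2+\frac1{\sqrt N},\\
e^{-C/\sqrt\rho}+\frac1{\sqrt N}\ \lesssim\ \Reg_{\Mid}\ \lesssim\ e^{-c_1/\sqrt\rho}+\frac1{\sqrt N}.
\end{gather*}
The upper bounds hold for every $\nu$.
\end{theorem}

Each individual score has minimax error of order $\rho+N^{-1/2}$ in this setting. The reason for the improvement can be seen in \eqref{eq:rep}. The hard part of the integral is $u\lesssim1/n$. There $\kappa_\lambda(u/q)=\lambda$ for both models, unless $\lb\lesssim\rho$. So this part cancels in a comparison, except at one end of the frontier. The mid-point ignores that end. The frontier integral gives it weight of order $\rho$. For MAUVE, the common error multiplies both scores by the same factor, by Property~\ref{pr:area}(a), but the end of the frontier can carry constant weight. The logarithm appears because this weight shrinks when many cells are hard.

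\section{Related Work}

\paragraph{Divergence Frontiers.}
MAUVE was introduced by \citet{mauve21}. \citet{liu} and \citet{mauve23} bound the plug-in error for a fixed $k$-cell partition by $\tilde O(\sqrt{k/N}+k/N)$, and exhibit a partition, depending on $P$, with quantization error $O(1/k)$. Theorem~\ref{th:est} is consistent with these results, because it concerns the score before any prompts are pooled. \citet{chan} propose metrics that use several references per prompt. \citet{price} estimate total variation between autoregressive models under a different form of access, in which both distributions can be queried at chosen prefixes.

\paragraph{Estimation of Functionals.}
For a single distribution, the logarithmic gain in effective sample size is due to \citet{vv}, \citet{jvhw} and \citet{wy}; see \citet{hjw} and \citet{bu} for divergences. \citet{jhw} obtain rates for the $L_1$ distance that depend on a known $Q$. We use their general strategy of polynomial approximation and moment matching, and the size-biasing of priors in \citet{wy}. The first branch of $g_u$ is a truncated geometric series in the spirit of \citet{zhang}. Property~\ref{pr:rep} is a form of the known representation of relative entropy by $\chi^2$-divergences \citep[see][]{ns}.

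\paragraph{Populations of Distributions.}
The closest statistical work studies $N$ coins tossed $r$ times each. \citet{tian} and \citet{vinayak} show that the law of the biases can be learned with Wasserstein error of order $\max\{1/r,1/\sqrt{r\log N}\}$, for $r$ up to a small power of $N$. \citet{lee} treat smooth populations. The transition at $r\asymp\log N$ was thus known for two outcomes. \citet{ahdritz} use repeated labels to estimate average conditional entropies. Our results give sharp rates for frontiers on arbitrary countable output spaces, where the constraint that probabilities sum to one is the main obstacle. We know of no earlier counterpart of Theorem~\ref{th:rank}.

\paragraph{Approximate Degree.}
\citet{bkt} prove $\tilde\Omega(\sqrt k)$ lower bounds for approximating entropy and distance from uniformity, by the polynomial method on discrete inputs. They too remove the part of a dual witness that lies outside the domain. On the continuous simplex, we do this by exponential damping and extrapolation along rays, which loses no logarithm.

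\section{Practical Recommendations}

\paragraph{References and Quantization Size.}
To evaluate a model prompt by prompt over $k$ balanced cells, $k$ should be small compared with $n$. In particular, $r$ must be large compared with $\sqrt k$, however many prompts are available.

\paragraph{Choice of Summary.}
For close comparisons in the setting of Theorem~\ref{th:rank}, the mid-point needs the fewest references.

\paragraph{Limitations.}
The rates are worst-case over $P$, and assumptions that link similar prompts may allow better ones. The lower bounds also apply when the model can only be sampled, but the upper bounds use its cell probabilities. We have not optimized constants or tested the estimator empirically.

\appendix
\section*{Appendix}
Appendix~\ref{app:up} proves the upper bounds. Appendix~\ref{app:low} proves the lower bounds and Corollary~\ref{cor:poly}.

\section{Proofs of the Upper Bounds}\label{app:up}

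The bounds on $\Err_S$ and $\Reg_S$ are trivial for $r=1$, so let $r\ge2$. Write $W=W_Q(n)$.

\subsection{Bias and Fluctuation}

\begin{lemma}\label{le:bias}
For a cell of human probability $p$, the mean of $g_u$ given the prompt is $\phi_u(p)-\beta_u(p)$, where
\begin{equation}\label{eq:beta}
\beta_u(p)=\phi_u(p)\,\frac{(1-p)^mK(p)}{(1+u)^mK(-u)} .
\end{equation}
We have $|\beta_u(p)|\le\phi_u(p)$, and
\[
|\beta_u(p)|\lesssim\frac{\phi_u(p)\,\omega(u)}{1+np},\qquad\text{where }\ \omega(u)=\frac{\exp(-c_2\sqrt{n\min\{u,1\}})}{1+u}.
\]
\end{lemma}
\begin{proof}
The first branch of $g_u$ contributes
\[
\sum_{j=1}^m\frac{p(1-p)^{j-1}}{(1+u)^j}=\phi_u(p)\Big(1-\frac{(1-p)^m}{(1+u)^m}\Big).
\]
The second contributes $(1-p)^m(1+u)^{-m}H_u(p)$. This gives \eqref{eq:beta}.

Put $n_0=d^2/\Delta=dm/8\asymp n$. Comparing roots gives
\begin{equation}\label{eq:fejer}
K(\Delta\sin^2\vartheta)=\Big(\frac{\sin d\vartheta}{d\sin\vartheta}\Big)^2\qquad\text{for complex }\vartheta .
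\end{equation}
Thus $|K(p)|\le\min\{1,1/(n_0p)\}$ on $[0,\Delta]$. For $p=\Delta\cosh^2\alpha$ with $\alpha\ge0$, we have $\alpha\le p/\Delta$ and $n_0p\ge1$, and $|K(p)|\le e^{2d\alpha}/(n_0p)\le e^{mp/4}/(n_0p)$. Hence $(1-p)^m|K(p)|\le\min\{1,1/(n_0p)\}$ on $[0,1]$.

The denominator in \eqref{eq:beta} is at least $1$. Let $u\le1$ and $j_0=\lfloor\sqrt{n_0u}/\pi\rfloor$. If $j_0<d$, then $\chi_j\le\pi^2j^2/n_0\le u$ for $j\le j_0$, so $K(-u)\ge2^{j_0}$. Otherwise $u\ge\Delta$, and $(1+u)^m\ge2^{mu}\ge2^{m\sqrt{\Delta u}}=2^{8\sqrt{n_0u}}$. For $u>1$, the denominator is at least $(1+u)/2$ times its value at $1$. In all cases it is $\gtrsim1/\omega(u)$.
\end{proof}

Since $\phi_u(p)\le\min\{p/u,1/(1+u)\}$, the lemma gives, for $0\le u_0\le1$,
\begin{equation}\label{eq:tail}
|\beta_u(p)|\lesssim\frac{\omega(u)}{nu},\qquad
\int_{u_0}^\infty|\beta_u(p)|\dd u\lesssim\frac{e^{-c_2\sqrt{nu_0}/2}}{n(1+np)} .
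\end{equation}

\begin{lemma}\label{le:W}
Let $\tilde p_y=\min\{p_y,1/n\}$. For all distributions $p,q$ on $\Y$,
\[
\sum_y\int_0^\infty\!\kappa(u/q_y)|\beta_u(p_y)|\dd u\lesssim W_q(n),\qquad
\sum_y\int_0^\infty\!\kappa(u/q_y)\phi_u(\tilde p_y)\dd u\lesssim W_q(n)\log(en).
\]
\end{lemma}
\begin{proof}
Let $w_y=\max\{\tilde p_y,\min\{q_y,1/n\}\}$ and $T_y=q_y\log(1+w_y/q_y)$. The vector $w/2$ is feasible for $W_q(n)$, so $\sum_yT_y\le2W_q(n)$ by concavity. Lemma~\ref{le:bias} gives $|\beta_u(p_y)|\lesssim\phi_u(\tilde p_y)\le\phi_u(w_y)$. Also
\[
\int_0^\infty\kappa(u/q)\phi_u(w)\dd u=\frac{qw\log(w/q)}{w-q}\le\min\{q,w\}\,(1+|\log(w/q)|).
\]
If $q_y\le1/n$, then $w_y\ge q_y$ and this is $\lesssim T_y$. If $q_y>1/n$, then $w_y=1/n\lesssim T_y$. In that case the display is at most $\log(en)/n$, while $\int|\beta_u(p_y)|\dd u\lesssim1/n$ by \eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{le:var}
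We have $\E\|\hat L-\E\hat L\|\lesssim N^{-1/2}+\min\{W^2,e^{-\ell/8}\}$. If the estimator is run with $d=1$, the bound is $N^{-1/2}$.
\end{lemma}
\begin{proof}
For one prompt and its references, let $Z(s)=\sum_yq_y\,g^y_{sq_y}$. Substituting $u=sq_y$ in \eqref{eq:est} gives
\begin{equation}\label{eq:sup}
\E\|\hat L-\E\hat L\|\le N^{-1/2}\int_0^\infty\kappa(s)\sqrt{\Var Z(s)}\dd s .
\end{equation}
Write $Z=Z'+Z''$ according to the two branches of $g_u$. By Property~\ref{pr:rep} and Lemma~\ref{le:bias}, we have $0\le Z'\le1$, $\E Z'\le\kappa(s)$ and $|\E[Z''\mid X]|\lesssim\kappa(s)$. Therefore $\Var Z\lesssim\kappa(s)+\E\Var(Z''\mid X)$. The first term contributes $O(N^{-1/2})$ to \eqref{eq:sup}. If $d=1$, then $Z''=0$ and we are done.

For $d\ge2$, telescoping gives
\[
H_u(p)=p\sum_{j=1}^{d-1}\frac1{\chi_j+u}\prod_{i<j}\frac{\chi_i-p}{\chi_i+u}.
\]
Since $\chi_j\ge1/n_0$, the coefficients of $H_u$ are bounded in absolute value by those of $d\,p\,K(-p)\,n_0/(1+n_0u)$. We have $\binom Bj/\binom mj\le(B/m)^j$. By \eqref{eq:fejer}, $K(-B/m)\le\exp(2d\sqrt{B/(m\Delta)})\le e^{d+B/8}$. Hence
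\[
|\hat H_u(B)|\lesssim\frac{e^{2d+B/4}}{1+nu}.
\]

Apply the Efron--Stein inequality given $X$, comparing $Z''$ with its value when one reference is replaced by a blank. If that reference is $y$, only the term for $y$ changes. Both versions of this term vanish unless $y$ is absent from the other references in the first half, which has probability at most $(1-p_y)^{m-1}$. The count $B'$ of $y$ among the other references in the second half is independent of this event, and $\E e^{B'/2}\le e^{2mp_y/3}$. Thus
\[
\Var(Z''\mid X)\lesssim e^{4d}\sum_y\frac{mp_y\,e^{-mp_y/3}\,q_y^2}{(1+nsq_y)^2}
\lesssim\frac{e^{4d}}{1+ns}\sum_yq_y\phi_{sq_y}(\tilde p_y).
\]
The last step uses $mp\,e^{-mp/3}\lesssim n\tilde p$ and $q/(1+nsq)\le1/(1+ns)$.

Now use the Cauchy--Schwarz inequality, Lemma~\ref{le:W}, and $\int_0^\infty\kappa(s)(1+ns)^{-1}\dd s\le\log(en)/n$. The remaining contribution to \eqref{eq:sup} is at most a constant times
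\[
e^{2d}\log(en)\sqrt{\frac W{nN}}\ \lesssim\ \sqrt W\,N^{-3/8}r^{-1/8},
\]
because $e^{2d}\lesssim(Nr)^{1/8}$ and $n\ge r$. By Young's inequality this is $\lesssim W^2+N^{-1/2}$. It is also $\lesssim(Nr)^{-1/8}\lesssim e^{-\ell/8}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:est}]
We have
\begin{equation}\label{eq:mean}
\E\hat L(\lambda)-L(\lambda)=\E\sum_y\int_0^\infty\kappa_\lambda(u/q_y)\beta_u(p_y)\dd u .
\end{equation}
Since $\kappa_\lambda\le\kappa$, Lemmas~\ref{le:W} and~\ref{le:var} give $\E\|\hat L-L\|\lesssim W+N^{-1/2}$. This bounds the errors for $\Mid$ and $\FI$, and Property~\ref{pr:area}(a) handles $\MV$.
\end{proof}

\subsection{Upper Bounds for Comparisons}

We may assume that $\rho=k/n$ is below a small constant. Note that $W\le\rho$. We select the model with the better value of $\hat L(1/2)$, $2\int\hat L$ or $M(\hat L)$. The regret is then at most the error in the estimated difference of scores. For $\MV$ it is also at most the error in the estimated difference of log scores, since the true scores are at most $1$.

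\paragraph{Frontier Integral.}
We have $|\kappa(u/q)-\kappa(u/q')|=u|q-q'|/((q+u)(q'+u))$. By \eqref{eq:tail} and \eqref{eq:mean}, the bias of the difference is at most a constant times
\[
\frac1n\int_0^\infty\frac{\omega(u)}{(u+1/(2k))^2}\dd u\lesssim\rho^2 .
\]
Lemma~\ref{le:var} bounds the fluctuation by a constant times $N^{-1/2}+\rho^2$.

\paragraph{Mid-point.}
The difference $|\kappa_{1/2}(u/q)-\kappa_{1/2}(u/q')|$ vanishes for $u\le1/(2k)$, and is always at most $|q-q'|/u$. So the bias of the estimated difference is at most a constant times $n^{-1}\int_{1/(2k)}^\infty\omega(u)u^{-2}\dd u\lesssim e^{-c_1/\sqrt\rho}$. If $r<k\ell$, then $\ell>\rho^{-1/2}$, and Lemma~\ref{le:var} finishes the proof.

If $r\ge k\ell$, run the estimator with $d=1$. The fluctuation is $O(N^{-1/2})$, and \eqref{eq:beta} with $K=1$ gives $|\beta_u|\le(1+u)^{-m}/(mu)$. The bias is then $\lesssim e^{-c_1r/k}$, and $r/k\ge\rho^{-1/2}$.

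\paragraph{MAUVE.}
Rewrite \eqref{eq:mean} as $\E\hat L=L+\lambda b-\Theta$, where
\[
b=\E\sum_y\int_0^\infty\beta_u(p_y)\dd u,\qquad
\Theta(\lambda)=\E\sum_y\int_0^\infty(\lambda-\lb q_y/u)_+\,\beta_u(p_y)\dd u .
\]
The number $b$ is the same for both models. By Property~\ref{pr:area}(a), it cancels in the difference of log scores. In view of Lemma~\ref{le:var}, it remains to prove
\begin{equation}\label{eq:goal}
|\log M(L-\Theta)-\log M(L)|\lesssim\rho/\log(1/\rho).
\end{equation}

Let $F=\{(x,y):P_x(y)\le\sqrt\rho/k\}$ and $\eta=\nu Q(F)$. Then $\E\sum_y(1+np_y)^{-1}\le k(2\eta+\sqrt\rho)$. The integrand of $\Theta$ vanishes for $u\le\lb/(2k)$, so \eqref{eq:tail} gives
\[
|\Theta(\lambda)|\le\varepsilon\exp\big(-c_3\sqrt{\lb/\rho}\,\big),\qquad\varepsilon=C\rho(\eta+\sqrt\rho).
\]
Let $\Theta_1=\Theta\,\mathbf 1\{\lb\le\lambda\sqrt\rho\}$. Then $\|\Theta-\Theta_1\|\lesssim\rho^2$, so we may replace $\Theta$ by $\Theta_1$ in \eqref{eq:goal}. Subtracting $\Theta_1$ changes $J_L(t)$ by at most $2\varepsilon<\sqrt\rho$, and only for $t\le\sqrt\rho$.

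Put $t_1=2\sqrt\rho$ and $\bar v=J_L'(t_1)$. If $v\le\bar v-1$ and $t\le\sqrt\rho$, concavity gives
\[
J_L(t)-tv\le J_L(t_1)-t_1v-\sqrt\rho .
\]
So $\xi_L(v)$ is unchanged for $v\le\bar v-1$, and it changes by at most $2\varepsilon$ elsewhere. By Property~\ref{pr:area}(b), $|M(L-\Theta_1)-M(L)|\lesssim\varepsilon e^{-c\bar v}$.

Finally, $\bar v=\KL(\nu Q\|R)$ with $R=R_{1/(1+t_1)}$, and $R(F)\le4\sqrt\rho\,\eta$. Data processing gives $\bar v\ge\eta\log(1/(4\sqrt\rho))-1$. Therefore
\[
\varepsilon e^{-c\bar v}\lesssim\rho\,(\eta+\sqrt\rho)\,(4\sqrt\rho)^{c\eta}\lesssim\rho/\log(1/\rho)
\]
uniformly in $\eta$. Since $M(L)\ge4^{-c}$, this proves \eqref{eq:goal}.\qed

\section{Proofs of the Lower Bounds}\label{app:low}

\subsection{Reduction to Two Priors}

Suppose that, for each $x$ and $i\in\{0,1\}$, we have a prior on $P_x$. Let $L_i$ be the prior mean of $L$, and call $L_i(1/2)$, $2\int L_i$ and $M(L_i)$ the \emph{nominal scores}. Let $\mathbb P_i$ be the law of one prompt and its $r$ references under prior $i$.

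\begin{lemma}\label{le:red}
Suppose that Assumption~\ref{as:fresh} holds and $\mathrm{TV}(\mathbb P_0^{\otimes N},\mathbb P_1^{\otimes N})\le1/4$. If the two nominal scores differ by at least $\delta$, then $\Err_S\ge\delta/4-Cc_0/N$. If the difference between the nominal scores of two models in $\mathcal Q_k$ is at least $\delta$ under one prior and at most $-\delta$ under the other, the same bound holds for $\Reg_S$.
\end{lemma}
\begin{proof}
Draw the $P_x$ independently. On the event that no prompt repeats, the law of the data agrees with $\mathbb P_i^{\otimes N}$. The two laws of the data are therefore within total variation $1/4+N^2\|\nu\|_2^2\le1/2$. The two-point argument gives Bayes risk at least $\delta/4$ for the nominal scores. By Property~\ref{pr:rep} and independence, as in \eqref{eq:sup},
\[
\E\|L-L_i\|\le\|\nu\|_2\int_0^\infty\kappa(s)^2\dd s\le c_0/N .
\]
All three scores are Lipschitz in $L\ge0$, so passing to the true scores costs at most $Cc_0/N$.
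\end{proof}

\paragraph{The Term $N^{-1/2}$.}
Let $\varepsilon=1/(20\sqrt N)$. Let $P_x^*$ be a point mass on a cell with $Q_x(y)\le1/2$, and let $L^*$ be the cost of $(P^*,Q)$. Pinsker's inequality gives $L^*(1/2)\ge1/8$, and concavity gives $L^*\ge\min\{\lambda,\lb\}/4$. Take $P_x=P_x^*$ with probability $1/2\pm\varepsilon$, and $P_x=Q_x$ otherwise. The total variation condition holds by Pinsker's inequality for Bernoulli variables. The mean costs are $(1/2\pm\varepsilon)L^*$, so the nominal scores differ by $\gtrsim\varepsilon$, using Property~\ref{pr:area}(c) for $\MV$. For small $c_0$, we get $\Err_S\gtrsim N^{-1/2}$.

For comparisons, take disjoint sets $A,A'$ of $\lfloor k/3\rfloor$ cells each. At every prompt let
\begin{equation}\label{eq:pair}
Q_x(y)=q_+:=\tfrac3{2k}\ \text{ on }A,\qquad Q_x(y)=q_-:=\tfrac1{2k}\ \text{ on }A',\qquad Q_x(y)=\tfrac1k\ \text{ elsewhere},
\end{equation}
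and let $Q'$ exchange $A$ and $A'$. Take $P_x=Q_x$ with probability $1/2\pm\varepsilon$, and $P_x=Q'_x$ otherwise. By symmetry, the mean costs of the two models are $(1/2\mp\varepsilon)L^\circ$ and $(1/2\pm\varepsilon)L^\circ$, where $L^\circ$ is the cost of $(Q,Q')$ and $L^\circ(1/2)\ge1/50$. Hence $\Reg_S\gtrsim N^{-1/2}$.

These bounds absorb the term $Cc_0/N$ in Lemma~\ref{le:red}. It now suffices to find priors whose nominal gap has the order of the other term in each theorem.

\subsection{Priors with Matching Moments}

Let $0<a\le1/50$. All constants below are independent of $a$ until it is fixed at the end of each proof. Set
\[
z=\frac an,\qquad D=3z\ell^2=\frac{3a\ell}r,\qquad\theta=\frac\ell D=\frac r{3a},\qquad\zeta=e^{-r/(10a)} .
\]

\begin{lemma}[One cell]\label{le:one}
For each $w\in(0,z]$ there are laws $\pi_0,\pi_1$ on $[0,D]$ with the same first $\ell$ moments, such that $\E_ip\le w$ and $\E_ie^{\theta p}\le e^{\theta w}$ for $i=0,1$. The function $\Gamma(u)=\E_0\phi_u(p)-\E_1\phi_u(p)$ satisfies
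\begin{equation}\label{eq:Gamma}
\phi_u(w)\,e^{-C\sqrt{u/z}}\ \lesssim\ \Gamma(u)\ \le\ \frac{\phi_u(w)}{1+u/z}\qquad(u>0).
\end{equation}
\end{lemma}
\begin{proof}
Take the Chebyshev extreme points $t_j=w+z+z\ell^2\sin^2(j\pi/(4\ell))$, $0\le j\le2\ell$. They satisfy $t_j\le D$ and $t_j-t_0\ge zj^2/4$. Let $\alpha_j$ be the value at $w$ of the $j$th Lagrange basis polynomial. Then $\sigma=\delta_w-\sum_j\alpha_j\delta_{t_j}$ annihilates polynomials of degree at most $2\ell$. We have
\[
\alpha_0=\prod_{j\ge1}\Big(1+\frac z{t_j-t_0}\Big)\le\prod_{j\ge1}\Big(1+\frac4{j^2}\Big).
\]
The barycentric weights of these nodes have equal absolute values, except that they are halved at the endpoints \citep{bt}. So $|\alpha_j|\le2\alpha_0z/(t_j-w)\le2\alpha_0/(1+j^2/4)$. The total mass of $|\sigma|$ is therefore at most an absolute constant $C_0$. Define
\[
\mu(\mathrm dt)=\frac w{C_0\,t}\,(1-t/D)^\ell\,\sigma(\mathrm dt).
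\]
Since $t\ge w$ on the support, $|\mu|$ has mass at most $1$. Let $\pi_0$ and $\pi_1$ be the positive and negative parts of $\mu$, each completed to a probability law by an atom at $0$.

For $1\le j\le\ell$, the polynomial $t^{j-1}(1-t/D)^\ell$ is annihilated by $\sigma$, so the moments agree. The means are at most $w$. Since $(1-t/D)^\ell\le e^{-\theta t}$, we have $\E_ie^{\theta p}-1\le w\sup_{t>0}(1-e^{-\theta t})/t=\theta w$.

Next, $((1-t/D)^\ell-(1+u/D)^\ell)/(t+u)$ is a polynomial in $t$ of degree less than $\ell$. The interpolation error formula for $1/(t+u)$ then gives
\[
\Gamma(u)=\frac w{C_0}\Big(1+\frac uD\Big)^\ell\int\frac{\sigma(\mathrm dt)}{t+u}
=\frac{\phi_u(w)}{C_0}\Big(1+\frac uD\Big)^\ell\prod_{j=0}^{2\ell}\Big(1+\frac{u+w}{t_j-w}\Big)^{-1}.
\]
For the upper bound, keep the factor $j=0$ and use $\ell$ of the others to cancel $(1+u/D)^\ell$. For the lower bound, use $t_j-w\ge z(1+j^2/4)$ and $\prod_{j\ge1}(1+s^2/j^2)\le e^{\pi s}$.
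\end{proof}

Let $A_0\subsetneq\Y$ be finite, with weights $w_y\in(0,z]$ whose sum is at most $a$. Let $\Pi_0,\Pi_1$ be the products over $A_0$ of the laws in Lemma~\ref{le:one}. The two laws may be exchanged in any of the coordinates. Write $|p|=\sum_{y\in A_0}p_y$, and fix a distribution $V$ supported outside $A_0$. A vector $p\ge0$ with $|p|\le1$ then defines the human distribution $P_p=p+(1-|p|)V$.

\begin{lemma}[Return to the simplex]\label{le:many}
There are laws $\tilde\Pi_0,\tilde\Pi_1$ on $\{p\ge0:|p|\le1\}$ such that:
\begin{enumerate}
\item[(a)] $|\int f\dd\tilde\Pi_i-\int f\dd\Pi_i|\le C\zeta$ whenever $|f(p)|\le1+|p|$;
\item[(b)] they have the same moments of total degree at most $\ell$;
\item[(c)] the two induced laws of $r$ references are within total variation $4a/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any product of the one-cell laws satisfies $\E e^{\theta|p|}\le e^{\theta a}$. Since $2et\le e^{2t}$,
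\begin{equation}\label{eq:escape}
\E\big[(2e|p|)^r\,\mathbf 1\{|p|>1/2\}\big]\le e^{\theta a-(\theta-2r)/2}\le\zeta .
\end{equation}
By Lagrange interpolation at $0,1/r,\dots,1$, the value at $t>1$ of a polynomial of degree at most $r$ is a linear combination of its values on $[0,1]$. The absolute weights sum to at most $(2rt)^r/r!\le(2et)^r$. Apply this along the ray through each $p$ with $|p|>1$. This replaces $\Pi_i$ by a signed measure $\Pi_i'$ on the simplex with the same moments of degree at most $r$. By \eqref{eq:escape}, the new part has absolute mass at most $\zeta$.

Let $\Xi$ be the sum of the negative parts of $\Pi_0'$ and $\Pi_1'$, and let $\zeta'\le2\zeta$ be its mass. Put $\tilde\Pi_i=(\Pi_i'+\Xi)/(1+\zeta')$. These are probability laws, and (a) follows from \eqref{eq:escape}. On polynomials of degree at most $r$, the difference $\tilde\Pi_0-\tilde\Pi_1$ agrees with $(\Pi_0-\Pi_1)/(1+\zeta')$. This gives (b).

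The probability of an event about the references is a polynomial $f(p)$ of degree at most $r$. If $\ell=r$, (c) follows from (b). Otherwise $\ell\ge\log(2Nr)$, and it suffices to bound $\int f\dd(\Pi_0-\Pi_1)$. For any $p\ge0$, the signed measure $P_p$ has absolute mass $\max\{1,2|p|-1\}$. So
\[
|\partial_y^{\ell+1}f(p)|\le(2r)^{\ell+1}\max\{1,2|p|-1\}^r .
\]
Change $\Pi_0$ into $\Pi_1$ one coordinate at a time, expanding in $p_y$ around $0$ to order $\ell$. The Taylor polynomials cancel. As $p_y\le D\le1/2$, the last factor above is at most $\max\{1,2\sum_{y'\ne y}p_{y'}\}^r$. This is independent of $p_y$ and has mean at most $2$, by \eqref{eq:escape}. Also $\E p_y^{\ell+1}\le w_yD^\ell$. The total change is at most
\[
\sum_y\frac{4w_yD^\ell(2r)^{\ell+1}}{(\ell+1)!}\le8ar(6ea)^\ell\le8ar\,e^{-\ell}\le\frac{4a}N .\qedhere
\]
\end{proof}

By (c), these priors satisfy the total variation condition of Lemma~\ref{le:red}. This remains true after mixing both with a common prior.

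\begin{lemma}\label{le:gap}
Suppose that no coordinate is exchanged and that $V$ is a point mass. For any $q$, the mean costs $\Lambda_i$ of $(P_p,q)$ under $\tilde\Pi_i$ satisfy
\[
\Big\|\Lambda_1-\Lambda_0-\sum_{y\in A_0}\int_0^\infty\kappa_\lambda(u/q_y)\Gamma_y(u)\dd u\Big\|
\lesssim\zeta+\max_i\E_{\Pi_i}\min\{1,|p|\}^{\ell+1}.
\]
\end{lemma}
\begin{proof}
For the cells in $A_0$, use \eqref{eq:rep}, \eqref{eq:cell} and Lemma~\ref{le:many}(a). The remaining cell has human probability $1-t$, where $t=|p|$, and
\[
\phi_u(1-t)=1-\sum_{j\ge0}\frac{u\,t^j}{(1+u)^{j+1}} .
\]
For $j\ge2$ we have $\int_0^\infty u(1+u)^{-j-1}\dd u=1/(j(j-1))$. So the contribution of this cell to \eqref{eq:rep} is a polynomial in $t$ of degree at most $\ell$, plus a remainder bounded by $t^{\ell+1}$. Apply Lemma~\ref{le:many}(b) to the polynomial and (a) to the remainder.
\end{proof}

\subsection{Lower Bound for Estimation}

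\begin{proof}[Proof of the lower bound in Theorem~\ref{th:est}]
Fix $x$ and let $q=Q_x$. Choose a finitely supported feasible vector $w^*$ that attains at least half of $W_q(n)$. Take any two cells, and let $y_0$ be the one that contributes less to this sum. Let $A_0$ be the support of $w^*$ with $y_0$ removed, so that its cells contribute at least $W_q(n)/4$. Apply Lemma~\ref{le:many} with $w=aw^*$ and $V=\delta_{y_0}$.

By \eqref{eq:Gamma}, $\Gamma_y$ is positive everywhere and $\gtrsim1$ on $(0,w_y]$. Also $\kappa_\lambda\ge\min\{\lambda,\lb\}\,\kappa$. Hence
\[
\sum_{y\in A_0}\int_0^\infty\!\kappa_\lambda(u/q_y)\Gamma_y(u)\dd u
\gtrsim\min\{\lambda,\lb\}\sum_{y\in A_0}q_y\log\Big(1+\frac{w_y}{q_y}\Big)
\gtrsim a\,W_q(n)\min\{\lambda,\lb\}.
\]

To bound the error in Lemma~\ref{le:gap}, let $\theta'=(\ell+1)/(6a)\le\theta$. Jensen's inequality gives $\E e^{\theta'|p|}\le e^{\theta'a}$. Since $t^j\le(j/(e\theta'))^je^{\theta't}$, we obtain $\E|p|^{\ell+1}\le(6a)^{\ell+1}$. As $\ell\ge\max\{1,\log r\}$ and $6a\le e^{-2}$, this is $\lesssim a^2/r^2$. The same bound holds for $\zeta$. Moreover $1/r^2\le1/n\lesssim W_q(n)$. Thus
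\begin{equation}\label{eq:order}
\Lambda_1-\Lambda_0\ge c_4\,a\,W_q(n)\min\{\lambda,\lb\}-Ca^2W_q(n).
\end{equation}

At each prompt, use this prior with probability $1/2$ and $P_x^*$ otherwise. Then $L_0(1/2)\ge1/16$. Average \eqref{eq:order} over prompts, and apply Property~\ref{pr:area}(a),(c) for $\MV$. Each pair of nominal scores differs by at least $(c_5a-Ca^2)W_Q(n)$. Fix $a$ small and apply Lemma~\ref{le:red}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Choose $N$ so large that $\ell=r$. For $r\ge2$, the mean of the one-prompt estimate of $L(1/2)$ is a polynomial in $p$ of degree at most $r$, and Lemma~\ref{le:W} bounds its error. For $r=1$ the upper bound is trivial. Conversely, $\tilde\Pi_0$ and $\tilde\Pi_1$ agree on polynomials of degree at most $r$. By \eqref{eq:order}, their means of $\mathrm{JS}(\cdot,q)$ differ by $\gtrsim W_q(r^2)$ for a small fixed $a$.
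\end{proof}

\subsection{Lower Bounds for Comparisons}

We may assume $k\le n$. Otherwise, increase $r$ to the first value at which $n\ge k$. This cannot increase the regret, and it gives $\rho\ge1/4$. We use $w_y=z$ throughout, so the weights sum to at most $\varrho:=kz=a\rho\le a$. Note that $\rho\ge1/r^2$.

\paragraph{Frontier Integral and Mid-point.}
Use the models \eqref{eq:pair} and $A_0=A\cup A'$. Let $\Pi_0$ use $\pi_0$ on $A$ and $\pi_1$ on $A'$, and let $\Pi_1$ do the reverse. The models agree outside $A_0$, so those cells cancel in the difference of scores. By \eqref{eq:rep} and Lemma~\ref{le:many}(a), the nominal differences are $\mp\delta+O(\zeta)$, where
\[
\delta=|A|\int_0^\infty\big(\kappa_*(u/q_+)-\kappa_*(u/q_-)\big)\Gamma(u)\dd u .
\]
Here $\kappa_*=\kappa$ for $\FI$ and $\kappa_*=\kappa_{1/2}$ for $\Mid$. The integrand is nonnegative.

For $\FI$, it is $\gtrsim ku$ on $(0,z]$. Thus $\delta\gtrsim a^2\rho^2$, whereas $\zeta\lesssim(a/r)^4\le a^4\rho^2$.

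For $\Mid$, the kernel difference is at least $1/6$ on $[2/k,3/k]$. So \eqref{eq:Gamma} gives $\delta\gtrsim e^{-C/\sqrt{a\rho}}\ge e^{-Cr/\sqrt a}$, whereas $\zeta=e^{-r/(10a)}$.

In both cases the error is at most $\delta/2$ for a small fixed $a$, and Lemma~\ref{le:red} applies.

\paragraph{MAUVE.}
Let $A_0$ consist of $\lfloor k/2\rfloor$ cells. At every prompt, let both models be uniform within $A_0$ and within its complement, with $Q(A_0)=3/5$ and $Q'(A_0)=2/5$. Both belong to $\mathcal Q_k$. Let $V$ be uniform on the complement of $A_0$, which we may then treat as a single cell.

Put $T=\log(1/\varrho)$. Under prior $i$, draw $P_x$ from $\tilde\Pi_i$ with probability $1/T$. Otherwise let $P_x=P^{\alpha}:=\alpha Q+(1-\alpha)Q'$. Let $L_i$ and $L_i'$ be the mean costs of the two models. Below, $o(1)$ refers to $a\to0$, uniformly in $k,N,r$.

\emph{Step 1: a tie on average.} The cost of $(P^\alpha,Q)$ is convex in $\alpha$ and vanishes only at $\alpha=1$. By concavity in $\lambda$ and Property~\ref{pr:area}(c), its MAUVE score is strictly increasing on $0<\alpha<1$. By symmetry, $(P^\alpha,Q')$ has the same cost as $(P^{1-\alpha},Q)$. The mean costs are within $1/T$ of these two functions. By continuity, we can choose $\alpha=1/2+o(1)$ such that
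\[
\delta_0+\delta_1=0,\qquad\text{where }\delta_i=M(L_i)-M(L_i').
\]
All four nominal scores are then $M_*+o(1)$, where $M_*$ is the score of $(P^{1/2},Q)$.

\emph{Step 2: the perturbation.} Let $q=Q(A_0)/|A_0|\asymp1/k$, and define
\[
G(\lambda)=\frac{|A_0|}T\int_0^\infty\kappa_\lambda(u/q)\Gamma(u)\dd u,\qquad
b=\frac{|A_0|}T\int_0^\infty\Gamma(u)\dd u .
\]
By \eqref{eq:Gamma}, $b\asymp\varrho/T$, and $b$ does not depend on the model. We have $\E_{\Pi_i}|p|^2\le\varrho^2+\varrho D\le4a\varrho$ and $\zeta\lesssim a\varrho$. So Lemma~\ref{le:gap} gives $\|L_1-L_0-G\|=o(b)$.

The function $J_G(t)=|A_0|T^{-1}\int\min\{1,tq/u\}\Gamma(u)\dd u$ is concave and increases from $0$ to $b$. Put $t_-=\varrho/T$ and $t_+=\varrho T$. From $\Gamma(u)\le(1+u/z)^{-2}$ we get
\begin{equation}\label{eq:step}
J_G(t_+)=b-o(b),\qquad J_G(t_-)\lesssim\frac{b\log T}T=o(b),\qquad J_G'(t_-)\le\frac{J_G(t_-)}{t_-}=o(1).
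\end{equation}

\emph{Step 3: where it acts.} The derivative $J_{L_0}'(t)$ is the prior mean of $\KL(Q\,\|\,(P_x+tQ)/(1+t))$. Let $t\in[t_-,t_+]$. The component $P^\alpha$ contributes $v_0+o(1)$, where $v_0=\KL(Q\|P^{1/2})=\KL(Q'\|P^{1/2})$.

Under $\tilde\Pi_0$ we have $\E|p|\lesssim\varrho$. By Jensen's inequality, the mean contribution of $A_0$ to the divergence lies between $Q(A_0)\log(1/(t+C\varrho))$ and $Q(A_0)\log((1+t)/t)$. It is therefore $(Q(A_0)+o(1))T$. The complement contributes $O(1)$ when $|p|\le1/2$, and $O(T)$ on the remaining event, which has probability $O(\varrho)$. This component has weight $1/T$, so
\[
J_{L_0}'(t)=v_*+o(1)\ \text{ on }[t_-,t_+],\qquad v_*=v_0+Q(A_0).
\]

\emph{Step 4: the change in area.} We always have $\xi_{L_0}\le\xi_{L_0+G}\le\xi_{L_0}+b$. For $v<v_*-o(1)$, concavity lets us restrict the supremum in $\xi_{L_0}(v)$ to $t\ge t_+$. By \eqref{eq:step}, the increase in $\xi$ is then $b-o(b)$. For $v>v_*+o(1)$, both suprema can be restricted to $t\le t_-$. The increase is then $o(b)$, and $0\le\xi_{L_0}(v)\le J_h(t_-)=o(1)$. Property~\ref{pr:area}(a),(b) now gives
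\begin{align*}
M(L_0)-M(L_1)&=c^2b\Big(\int_0^{v_*}e^{-cv-c\xi_{L_0}(v)}\dd v+o(1)\Big)\\
&=cb\,\big(M_*-e^{-cv_*}+o(1)\big).
\end{align*}
The same formula holds for $Q'$, with $v_*=v_0+Q'(A_0)$. Subtracting,
\[
2\delta_0=-2\delta_1=cb\,e^{-cv_0}\big(e^{-2c/5}-e^{-3c/5}+o(1)\big).
\]
For a small fixed $a$, this is $\gtrsim\rho/\log(e/\rho)$. Lemma~\ref{le:red} completes the proof of Theorem~\ref{th:rank}.\qed

\end{document}
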